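\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathbb H}
\newcommand{\NN}{\mathbb N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\numberwithin{equation}{section}

\begin{document}

\title[Density of phase (norm) retrievable frames]
{Phase (norm) retrievable frames are dense in the $\ell^p$ distance if and only if $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frames which do phase retrieval or norm retrieval in $\ell^2$ are known not to be dense when the errors are required to be summable or square summable. We show that square summability is the only obstruction. If $\sum\epsilon_i^2=\infty$, then for every frame $\{f_i\}$ of real or complex $\ell^2$, even an orthonormal basis, there is a tight frame $\{g_i\}$ which does phase retrieval and satisfies $\|g_i-f_i\|\le\epsilon_i$. So phase (norm) retrievable frames are dense in the $\ell^p$ distance if and only if $p>2$. If $\{f_i\}$ is unit norm with upper bound $B$, then $\{g_i\}$ can be chosen unit norm and $A$-tight for any $A\ge B+1$, and the constant $1$ is best possible. We also prove an approximation theorem for fusion frames with subspaces of arbitrary dimension, and show that for $2<p<\infty$ phase retrieval is generic in the sense of Baire.
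\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Hilbert space frames go back to Duffin and Schaeffer \cite{DS}. Balan, Casazza and Edidin \cite{BCE} asked which frames determine every vector, up to a unimodular factor, from the moduli of its coefficients. This is phase retrieval. Norm retrieval, where only the length of the vector is sought, was introduced in \cite{BCCJW}. Both questions are also asked for the fusion frames of Casazza and Kutyniok \cite{CK}, where one measures the norms of projections onto subspaces; see \cite{CCPW}.

In finite dimensions, a frame with enough vectors can always be made phase retrievable by moving its vectors slightly. It suffices to have $2n-1$ vectors in $\mathbb R^n$ \cite{BCE} or $4n-4$ vectors in $\mathbb C^n$ \cite{CEHV}. With fewer than $2n-1$ real vectors even norm retrieval is not dense \cite{ACHR}; see \cite{TH} for subspaces. In $\ell^2$ the known results on density are negative. Cahill, Casazza and Daubechies \cite{CCD} showed that phase retrieval can always be destroyed by a small perturbation. Botelho-Andrade, Casazza, Cheng, Haas and Tran \cite{BCCHT} showed that it cannot always be created by one, and Akrami, Casazza, Hasankhani Fard and Rahimi \cite{ACHR} proved the same for norm retrieval. The last paper is our starting point. Closest in the positive direction, Freeman and Taylor \cite[Theorem 3.1]{FT} gave a small perturbation of an orthonormal basis which does stable phase retrieval on a nonlinear set of vectors, though not on the whole space.

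The two non-density proofs measure distance by $\sum\|f_i-g_i\|^2$ or $\sum\|f_i-g_i\|$, and both rest on the fact that a family close to a Riesz basis is a Riesz basis. We ask how much error has to be allowed before density returns, and we give the exact answer. For a sequence $\epsilon_i\ge0$, Theorem \ref{T:equiv} says:
\begin{quote}
\emph{Every frame can be made phase retrievable by moving its $i$-th vector at most $\epsilon_i$ if and only if $\sum\epsilon_i^2=\infty$. The same holds for norm retrieval.}
\end{quote}
No vectors are added, and the new frame is tight. For a unit norm frame, the vectors stay unit norm and the upper frame bound grows by one (Theorem \ref{T:vectors}). In particular there are unit norm $2$-tight frames, arbitrarily close to an orthonormal basis, which do phase retrieval in real or in complex $\ell^2$. Here $2$ cannot be lowered (Theorem \ref{T:lower}).

The construction is carried out for fusion frames in Section \ref{s:fusion}. Section \ref{s:density} contains the density and genericity theorems, and Section \ref{s:bound} treats the frame bound.

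We now fix notation. Throughout, $\HH$ is real or complex $\ell^2$, with canonical basis $\{e_i\}_{i=1}^\infty$ and identity operator $I$. For $a\in\HH$, the operator $x\mapsto\langle x,a\rangle a$ is written $a\otimes a$. Series of positive operators are taken in the strong operator topology, so they may be rearranged freely.

\begin{definition}
A family $F=\{f_i\}_{i=1}^\infty$ in $\HH$ is \textbf{Bessel} with bound $B$ if its \textbf{frame operator} $S=\sum_if_i\otimes f_i$ satisfies $S\le BI$. It is a \textbf{frame} if $S$ is also invertible, and it is \textbf{$A$-tight} if $S=AI$. For $J\subset\NN$ we put $S_J=\sum_{i\in J}f_i\otimes f_i$. A Bessel family is a \textbf{Riesz sequence} if the map $(c_i)\mapsto\sum c_if_i$ is bounded below on $\ell^2$, and a \textbf{Riesz basis} if this map is invertible.
\end{definition}

\begin{definition}
Let $P_i$ be nonzero orthogonal projections and $v_i>0$. The family $\{P_i,v_i\}_{i=1}^\infty$ is a \textbf{Bessel fusion sequence} with bound $B$ if its frame operator $S=\sum_iv_i^2P_i$ satisfies $S\le BI$. It is a \textbf{fusion frame} if $S$ is also invertible, and it is $A$-tight if $S=AI$.
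\end{definition}

A family of nonzero vectors is the case in which $P_i$ projects onto the span of $f_i$ and $v_i=\|f_i\|$.

\begin{definition}
A family of projections $\{P_i\}$ does \textbf{phase retrieval} if $\|P_ix\|=\|P_iy\|$ for all $i$ implies $x=cy$ with $|c|=1$. It does \textbf{norm retrieval} if the same hypothesis implies $\|x\|=\|y\|$. It is \textbf{injective} if $X=0$ is the only self-adjoint trace class operator with $\tr(XP_i)=0$ for all $i$. For vectors, replace $P_i$ by $f_i\otimes f_i$.
\end{definition}

Injectivity is the property studied in quantum detection \cite{BCCT}. Taking $X=x\otimes x-y\otimes y$ shows that it implies phase retrieval. Phase retrieval implies norm retrieval, and so does tightness.

\begin{definition}
For families $F=\{f_i\}$ and $G=\{g_i\}$ and $1\le p\le\infty$, the \textbf{$\ell^p$ distance} $d_p(F,G)\in[0,\infty]$ is the $\ell^p$ norm of the sequence $\{\|f_i-g_i\|\}_{i=1}^\infty$.
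\end{definition}

We will use two elementary facts. Every bounded positive operator $Y$ is a sum of operators of rank at most one:
\begin{equation}\label{E:rankone}
Y=\sum_{k=1}^\infty Y^{1/2}e_k\otimes Y^{1/2}e_k .
\end{equation}
If $Y=\sum_kY_k$ with $Y_k\ge0$, and $X$ is self-adjoint and trace class, then
\begin{equation}\label{E:trace}
\tr(XY)=\sum_k\tr(XY_k),\qquad \sum_k|\tr(XY_k)|\le\|Y\|\tr|X| .
\end{equation}

The only deep result we need is due to Marcus, Spielman and Srivastava.

\begin{theorem}\label{T:MSS}
Let $\{f_i\}_{i=1}^\infty$ be Bessel with bound $B$, and let $\|f_i\|^2\le\beta$ for all $i$. For every $r\in\NN$ there is a partition $K_1,\dots,K_r$ of $\NN$ with
\[
\|S_{K_k}\|\le\big(\sqrt{B/r}+\sqrt\beta\,\big)^2,\qquad k=1,\dots,r .
\]
\end{theorem}

For finite tight frames this is \cite[Corollary 1.5]{MSS}. The general case follows by completing each finite section to a tight frame with short vectors and using a diagonal argument; see also \cite{Bo}. We use it only to optimize frame bounds.

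\section{Phase (norm) retrievable rotations of fusion frames}\label{s:fusion}

The idea is easiest to see for an orthonormal basis. Given a vector $b$ and an infinite set $C\subset\NN$, the vectors $\{e_i\}_{i\in C}$ can be moved slightly to vectors $g_i$ with
\[
\sum_{i\in C}|\langle x,g_i\rangle|^2=|\langle x,b\rangle|^2+\sum_{i\in C}|\langle x,e_i\rangle|^2 .
\]
So the new vectors measure $|\langle x,b\rangle|^2$, up to unwanted terms $|\langle x,e_i\rangle|^2$. Each unwanted term is measured in the same way on a fresh set of indices, and so on forever. The remainders tend to zero, and an alternating sum recovers $|\langle x,b\rangle|^2$. This can be done for a dense set of directions $b$ at once. Each $e_i\otimes e_i$ appears twice, which explains the factor $2$ below.

We begin with the first step, in a form that preserves norms and dimensions. The proof uses an infinite chain of plane rotations. That device is familiar from work on diagonals of operators and on frames with prescribed norms \cite{Ka,KL,KW}.

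\begin{lemma}\label{L:absorb}
Let $\{P_i,v_i\}_{i=1}^\infty$ be a Bessel fusion sequence with frame operator $S$, and let $0\le\epsilon_i\le1$ satisfy $\sum_iv_i^2\epsilon_i^2=\infty$. Given $b\in\HH$ and $0<\delta<1$, there are unitary operators $U_i$ with $\|U_i-I\|\le\epsilon_i$ such that the projections $Q_i=U_iP_iU_i^*$ satisfy
\[
\sum_{i=1}^\infty v_i^2Q_i=b\otimes b+\widetilde S,\qquad\mbox{where}\quad 0\le\widetilde S\le(1+\delta)S .
\]
\end{lemma}

\begin{proof}
Put
\[
\eta=\frac{\delta}{12},\qquad M=(\|b\|^2+2\|S\|)^{1/2},\qquad
s_i=\frac{\eta\epsilon_iv_i}{M},\qquad c_i=\sqrt{1-s_i^2}.
\]
Then $s_i\le\eta$, since $v_i^2\le\|S\|$, and $\sum s_i^2=\infty$. Let $W_i$ be the range of $P_i$ and fix a unit vector $u_i\in W_i$. Starting from $b_0=b$, we construct the operators $U_i$ together with vectors $b_i$ of norm at most $M$.

Suppose $b_{i-1}$ is given. Let
\[
h_i=\frac{s_i}{v_i}\,b_{i-1},\qquad h_i'=(I-P_i)h_i,\qquad
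u_i'=\sqrt{1-\|h_i'\|^2}\;u_i+h_i' .
\]
Note that $\|h_i'\|\le\|h_i\|\le\eta\epsilon_i$. Let $U_i$ be the rotation of $\operatorname{span}\{u_i,h_i'\}$ which takes $u_i$ to $u_i'$, extended by the identity on the orthogonal complement. If $h_i'=0$, let $U_i=I$. Then
\[
\|U_i-I\|=\|u_i'-u_i\|\le2\eta\epsilon_i\le\epsilon_i .
\]
Since $U_i$ fixes the vectors of $W_i$ orthogonal to $u_i$, we have
\[
Q_i=P_i-u_i\otimes u_i+u_i'\otimes u_i'.
\]
Next let
\[
\tilde u_i=\frac{u_i'-h_i}{c_i},\qquad
\widetilde P_i=P_i-u_i\otimes u_i+\tilde u_i\otimes\tilde u_i .
\]
The vector $\tilde u_i$ lies in $W_i$, and $\|\tilde u_i-u_i\|\le(3\eta+\eta^2)/\sqrt{1-\eta^2}\le4\eta$. So $\widetilde P_i-P_i$ vanishes on $W_i^\perp$ and has norm at most $4\eta(2+4\eta)\le\delta$. Hence
\begin{equation}\label{E:Ptilde}
\tilde u_i\otimes\tilde u_i\le\widetilde P_i\le(1+\delta)P_i .
\end{equation}
Finally, define $b_i$ by the second of the two equations
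\[
v_iu_i'=c_i\,v_i\tilde u_i+s_i\,b_{i-1},\qquad
b_i=-s_i\,v_i\tilde u_i+c_i\,b_{i-1};
\]
the first holds by the definition of $\tilde u_i$. When we add the corresponding rank one operators the cross terms cancel, and we get
\[
v_i^2Q_i+b_i\otimes b_i=v_i^2\widetilde P_i+b_{i-1}\otimes b_{i-1}.
\]
Summing over the steps made so far gives
\begin{equation}\label{E:telescope}
\sum_{i=1}^nv_i^2Q_i+b_n\otimes b_n=b\otimes b+\sum_{i=1}^nv_i^2\widetilde P_i .
\end{equation}
By \eqref{E:Ptilde} the right side has norm at most $M^2$. So $\|b_n\|\le M$, and the construction continues.

We claim that $b_n\to0$ weakly. For $m<n$,
\[
b_n=c_{m+1}\cdots c_n\,b_m-\sum_{i=m+1}^n(s_ic_{i+1}\cdots c_n)\,v_i\tilde u_i ,
\]
and the squares of the coefficients in parentheses add up to $1-c_{m+1}^2\cdots c_n^2$. Since $\sum s_i^2=\infty$, the product $c_{m+1}\cdots c_n$ tends to $0$ as $n\to\infty$. The Cauchy--Schwarz inequality and \eqref{E:Ptilde} give, for each $x\in\HH$,
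\[
\limsup_{n\to\infty}|\langle x,b_n\rangle|^2
\le\sum_{i>m}v_i^2|\langle x,\tilde u_i\rangle|^2\le2\sum_{i>m}v_i^2\|P_ix\|^2 .
\]
Letting $m\to\infty$ proves the claim. The lemma now follows from \eqref{E:telescope}, with $\widetilde S=\sum_iv_i^2\widetilde P_i$.
\end{proof}

All of our approximation results for phase retrieval come from the next theorem. The case to keep in mind is $\gamma_i=0$, where the hypothesis on $T$ reads $T\ge2S$.

\begin{theorem}\label{T:fusion}
Let $\{P_i,v_i\}_{i=1}^\infty$ be a Bessel fusion sequence, and let $0\le\epsilon_i\le1$ satisfy $\sum_iv_i^2\epsilon_i^2=\infty$. Let $T$ be a bounded positive operator with trivial kernel such that
\[
T\ge\sum_{i=1}^\infty(2-\gamma_i)v_i^2P_i
\]
for some numbers $0\le\gamma_i<1$ tending to $0$. Then there are unitary operators $U_i$ with $\|U_i-I\|\le\epsilon_i$ such that the projections $Q_i=U_iP_iU_i^*$ satisfy:
\begin{enumerate}
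\item $\sum_iv_i^2Q_i=T$.
\item For every $N$, the family $\{Q_i\}_{i>N}$ is injective, and so does phase retrieval.
\end{enumerate}
\end{theorem}

\begin{proof}
We use nonempty finite words $w$ with letters in $\NN$. The length of $w$ is $|w|$, and $wk$ is the word $w$ followed by the letter $k$. Put $\delta_n=8^{-n}$ and $\theta_n=1-3\delta_n$, so that
\begin{equation}\label{E:product}
\prod_{n=1}^\infty\theta_n\ge1-\frac37>\frac12 .
\end{equation}

\emph{Step 1: The index sets.}
Cut $\NN$ into finite intervals on each of which $\sum v_i^2\epsilon_i^2\ge1$, and assign infinitely many intervals to each word. After finitely many indices are discarded for each word, we have disjoint sets $C_w$ with
\[
\sum_{i\in C_w}v_i^2\epsilon_i^2=\infty,\qquad \gamma_i<\delta_{|w|}\quad\mbox{for all }i\in C_w .
\]
Let $C_0$ be the set of remaining indices, and put $U_i=I$ for $i\in C_0$. Write $S_w=\sum_{i\in C_w}v_i^2P_i$, and define
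\[
R=T-\sum_{i\in C_0}v_i^2P_i-\sum_w(2-\delta_{|w|})S_w .
\]
If $\Delta=T-\sum_i(2-\gamma_i)v_i^2P_i$, then $\Delta\ge0$ and $R=\Delta+\sum_it_iv_i^2P_i$ with all $t_i>0$. So $R\ge0$. If $Rx=0$, then $\Delta x=0$ and $P_ix=0$ for all $i$, whence $Tx=0$. Thus $R$ has trivial kernel.

\emph{Step 2: The rotations.}
We attach a vector $b_w$ to each word. Let $\{z_k\}_{k=1}^\infty$ be dense in the unit ball. Then $\sum_k2^{-k}R^{1/2}z_k\otimes R^{1/2}z_k\le R$. Applying \eqref{E:rankone} to the difference, we obtain vectors $b_j$, indexed by the words of length one, such that
\begin{equation}\label{E:roots}
\sum_{j=1}^\infty b_j\otimes b_j=R
\end{equation}
and such that the vectors $2^{-k/2}R^{1/2}z_k$ form a subsequence of $\{b_j\}$.

Suppose $b_w$ has been chosen and $|w|=n$. Lemma \ref{L:absorb}, applied on $C_w$, gives operators $U_i$ for $i\in C_w$ with $\|U_i-I\|\le\epsilon_i$ and
\begin{equation}\label{E:block}
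\sum_{i\in C_w}v_i^2Q_i=b_w\otimes b_w+\widetilde S_w,\qquad 0\le\widetilde S_w\le(1+\delta_n)S_w .
\end{equation}
Now use \eqref{E:rankone} to choose the vectors $b_{wk}$ so that
\begin{align}
\sum_{k\ \mathrm{odd}}b_{wk}\otimes b_{wk}&=\theta_n\widetilde S_w,\label{E:odd}\\
\sum_{k\ \mathrm{even}}b_{wk}\otimes b_{wk}&=(2-\delta_n)S_w-(1+\theta_n)\widetilde S_w .\label{E:even}
\end{align}
The last operator is positive because $(1+\theta_n)(1+\delta_n)=2-\delta_n-3\delta_n^2$. By induction on $n$, this defines all $b_w$ and all $U_i$.

\emph{Step 3: The frame operator.}
By \eqref{E:odd} and \eqref{E:even},
\[
\widetilde S_w+\sum_kb_{wk}\otimes b_{wk}=(2-\delta_{|w|})S_w .
\]
Summing \eqref{E:block} over all words and using \eqref{E:roots}, we find
\[
\sum_{i\notin C_0}v_i^2Q_i
=R+\sum_w\Big(\widetilde S_w+\sum_kb_{wk}\otimes b_{wk}\Big)
=R+\sum_w(2-\delta_{|w|})S_w .
\]
This proves (1). It also shows that $\sum_wb_w\otimes b_w\le T$.

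\emph{Step 4: Injectivity.}
Let $X$ be self-adjoint and trace class, and put
\[
q_w=|\langle Xb_w,b_w\rangle|,\qquad y_w=\sum_{i\in C_w}v_i^2|\tr(XQ_i)| .
\]
By \eqref{E:trace} and Step 3, $\sum_wq_w<\infty$. By \eqref{E:block} and \eqref{E:odd},
\[
q_w\le y_w+|\tr(X\widetilde S_w)|\le y_w+\frac1{\theta_{|w|}}\sum_kq_{wk}.
\]
Fix a letter $j$. Let $q(n)$ and $y(n)$ be the sums of $q_w$ and $y_w$ over the words of length $n$ which begin with $j$. Then $q(n)\le y(n)+q(n+1)/\theta_n$. Iterating and using \eqref{E:product}, we get
\[
q(1)\le2\big(y(1)+\dots+y(n)+q(n+1)\big).
\]
Since $\sum_nq(n)<\infty$, the last term tends to $0$. Therefore
\begin{equation}\label{E:key}
|\langle Xb_j,b_j\rangle|\le2\sum_{i\in D_j}v_i^2|\tr(XQ_i)|,
\end{equation}
where $D_j$ is the union of the sets $C_w$ over all words beginning with $j$.

Now assume $\tr(XQ_i)=0$ for all $i>N$. The sets $D_j$ are disjoint, so \eqref{E:key} gives $\langle Xb_j,b_j\rangle=0$ for all but finitely many $j$. Thus $\langle R^{1/2}XR^{1/2}z_k,z_k\rangle=0$ for all but finitely many $k$. These $z_k$ are still dense in the unit ball, and so the self-adjoint operator $R^{1/2}XR^{1/2}$ is zero. Since $R^{1/2}$ has trivial kernel and dense range, $X=0$.
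\end{proof}

\begin{remark}
The proof is quantitative. Let $\{a_k\}$ be any family with $2\sum_ka_k\otimes a_k\le\Delta$. In Step 2 we may include the $a_k$ among the $b_j$, and choose the other $b_j$ as before, with $R-\sum_ka_k\otimes a_k\ge R/2$ in place of $R$. Then \eqref{E:key} gives, for all $x,y\in\HH$,
\[
\sum_k\big||\langle x,a_k\rangle|^2-|\langle y,a_k\rangle|^2\big|
\le2\sum_iv_i^2\big|\|Q_ix\|^2-\|Q_iy\|^2\big| .
\]
So the new measurements stably determine those of a family prescribed in advance.
\end{remark}

If only norm retrieval is wanted, any factor larger than $1$ can replace $2$.

\begin{proposition}\label{P:tight}
Let $\{P_i,v_i\}$, $S$ and $\epsilon_i$ be as in Lemma \ref{L:absorb}, and let $T$ be a bounded operator with $T\ge(1+\delta)S$ for some $0<\delta<1$. Then there are unitary operators $U_i$ with $\|U_i-I\|\le\epsilon_i$ and $\sum_iv_i^2U_iP_iU_i^*=T$.
\end{proposition}

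\begin{proof}
Choose the sets $C_w$ as in Step 1 above, discarding nothing. Choose the $b_j$ with $\sum_jb_j\otimes b_j=T-(1+\delta)S$. Obtain \eqref{E:block} with $\delta$ in place of $\delta_n$, and choose the $b_{wk}$ with $\sum_kb_{wk}\otimes b_{wk}=(1+\delta)S_w-\widetilde S_w$. The summation in Step 3 gives the result.
\end{proof}

Taking $T=AI$ and constant $\epsilon_i$ we obtain the following. The subspaces may have any dimensions, finite or infinite.

\begin{corollary}
Let $\{P_i,v_i\}_{i=1}^\infty$ be a fusion frame with upper bound $B$ and $\sum v_i^2=\infty$. For every $\epsilon>0$ and $A>B$ there are unitary operators $U_i$ with $\|U_i-I\|\le\epsilon$ such that $\{U_iP_iU_i^*,v_i\}_{i=1}^\infty$ is $A$-tight, and so does norm retrieval. If $A\ge2B$, it can be chosen to do phase retrieval as well.
\end{corollary}

\section{Density of phase (norm) retrievable frames}\label{s:density}

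For vectors we can do better than doubling the frame bound, by moving only a nearly orthogonal subfamily. This requires a simple lemma.

\begin{lemma}\label{L:split}
Let $Y\ge0$ have finite rank, and let $Z_N\ge0$ tend to $0$ strongly. If $\|Y\|\le M$ and $\|Z_N\|\le M$ for all $N$, then $\limsup_N\|Y+Z_N\|\le M$.
\end{lemma}

\begin{proof}
Let $P$ be the projection onto the range of $Y$. Then $\|Z_NP\|\to0$. So the distance from $Y+Z_N$ to the block diagonal operator $Y+(I-P)Z_N(I-P)$ tends to $0$.
\end{proof}

We come to the main theorem.

\begin{theorem}\label{T:vectors}
Let $\{f_i\}_{i=1}^\infty$ be Bessel with bound $B$, and let $\|f_i\|^2\le\beta$ for all $i$, where $\beta>0$. Let $\epsilon_i\ge0$ satisfy $\sum_i\epsilon_i^2=\infty$. For every $A\ge B+\beta$ there is an $A$-tight frame $\{g_i\}_{i=1}^\infty$ such that:
\begin{enumerate}
\item $\|g_i-f_i\|\le\epsilon_i$ for all $i$.
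\item For every $N$, the family $\{g_i\}_{i>N}$ is injective, and so does phase retrieval.
\end{enumerate}
If $\sum_i\min(\epsilon_i,\|f_i\|)^2=\infty$, in particular if the $f_i$ are unit norm, we can also have $\|g_i\|=\|f_i\|$ for all $i$.
\end{theorem}

\begin{proof}
We may assume $\epsilon_i\le1$. Put $\rho_i=\min(\epsilon_i,\|f_i\|)$.

\emph{Case 1: $\sum\rho_i^2=\infty$.}
In any finite partition of $\NN$, this series diverges on one of the parts. So by Theorem \ref{T:MSS}, for each $k\ge1$ there is a set $K_k$ with
\[
\sum_{i\in K_k}\rho_i^2=\infty,\qquad\|S_{K_k}\|\le(1+2^{-k})\beta .
\]
We may assume $\rho_i>0$ on $K_k$. We choose disjoint finite sets $J_k\subset K_k$ such that $\sum_{i\in J_k}\rho_i^2\ge1$ and such that
\[
Y_k=\sum_{l=1}^k(1-2^{-l})S_{J_l}\quad\mbox{satisfies}\quad\|Y_k\|<\beta .
\]
Suppose $Y_{k-1}$ is given, with $Y_0=0$. The operators $Z_N=(1-2^{-k})S_{K_k\cap(N,\infty)}$ tend to $0$ strongly and have norm at most $(1-4^{-k})\beta$. By Lemma \ref{L:split}, $\|Y_{k-1}+Z_N\|<\beta$ for some $N$ larger than all indices used so far. Take for $J_k$ a large enough finite subset of $K_k\cap(N,\infty)$.

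Let $J=\bigcup_kJ_k$, and put $\gamma_i=2^{-k}$ for $i\in J_k$. Then
\[
T:=AI-S_{J^c}\ge\beta I+S_J\ge\sum_{i\in J}(2-\gamma_i)f_i\otimes f_i .
\]
Apply Theorem \ref{T:fusion} to the lines spanned by $f_i$, $i\in J$, with weights $v_i=\|f_i\|$ and with $\rho_i/v_i$ in place of $\epsilon_i$. Put $g_i=U_if_i$ for $i\in J$ and $g_i=f_i$ otherwise. This family has frame operator $T+S_{J^c}=AI$, satisfies (1) and (2), and has the same norms as $\{f_i\}$.

\emph{Case 2: $\sum\rho_i^2<\infty$.}
Fix $0<\eta\le1/2$ with $8\eta^2\le\beta$. On the set $J=\{i:\|f_i\|<\epsilon_i\}$ the series $\sum\|f_i\|^2$ converges and the series $\sum\epsilon_i^2$ diverges. Removing finitely many indices from $J$, we may assume $\sum_{i\in J}\|f_i\|^2\le\eta^2$. For $i\in J$ let $f_i'=f_i\pm\eta\epsilon_ie_i$, with the sign chosen so that $\|f_i'\|\ge\eta\epsilon_i$. This family has Bessel bound $4\eta^2$, so
\[
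T:=AI-S_{J^c}\ge\beta I\ge2\sum_{i\in J}f_i'\otimes f_i' .
\]
Apply Theorem \ref{T:fusion} to $\{f_i'\}_{i\in J}$, with $\eta\epsilon_i/\|f_i'\|$ in place of $\epsilon_i$. Put $g_i=U_if_i'$ for $i\in J$ and $g_i=f_i$ otherwise. Then $\|g_i-f_i\|\le2\eta\epsilon_i\le\epsilon_i$, and we conclude as before.
\end{proof}

The converse comes from the argument behind Bari's theorem on quadratically close sequences (see \cite{Yo}), together with the observation of \cite{ACHR} that a norm retrievable Riesz basis is orthogonal. We include the proof to cover both fields.

\begin{proposition}\label{P:Bari}
Let $F$ be a Riesz basis and $d_2(F,G)<\infty$. If $G$ does norm retrieval, then $G$ is an orthogonal basis. In particular, $G$ never does phase retrieval.
\end{proposition}

\begin{proof}
The map $x\mapsto\{\langle x,g_i\rangle\}$ is a Hilbert--Schmidt perturbation of an invertible operator, so it is Fredholm of index $0$. If $G$ does norm retrieval, this map is one-to-one and hence invertible. So $G$ is a Riesz basis. Let $\{g_i^*\}$ be its dual basis. For $i\ne j$ and $|c|=1$, the moduli of the coefficients of $g_i^*+cg_j^*$ do not depend on $c$. Hence neither does its norm, and $g_i^*\perp g_j^*$. It follows that $g_i=g_i^*/\|g_i^*\|^2$, so $G$ is orthogonal. An orthogonal basis does not distinguish $g_1+g_2$ from $g_1-g_2$.
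\end{proof}

\begin{example}\label{Ex:Riesz}
Let $f_{2k-1}=e_{2k-1}$ and $f_{2k}=(e_{2k-1}+e_{2k})/\sqrt2$. This is a unit norm Riesz basis. If $d_2(F,G)<\infty$, then $\langle g_{2k-1},g_{2k}\rangle\to1/\sqrt2$. So by Proposition \ref{P:Bari}, $G$ fails norm retrieval.
\end{example}

Theorem \ref{T:vectors} and Example \ref{Ex:Riesz} together give the classification announced in the introduction.

\begin{theorem}\label{T:equiv}
For a sequence $\epsilon_i\ge0$, the following are equivalent:
\begin{enumerate}
\item $\sum_i\epsilon_i^2=\infty$.
\item For every frame $\{f_i\}$ there is a tight frame $\{g_i\}$ doing phase retrieval with $\|g_i-f_i\|\le\epsilon_i$ for all $i$.
\item For every frame $\{f_i\}$ there is a family $\{g_i\}$ doing norm retrieval with $\|g_i-f_i\|\le\epsilon_i$ for all $i$.
\end{enumerate}
\end{theorem}

In \cite{ACHR,BCCHT} density is discussed for families which need not be frames. These can be included, provided they are bounded.

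\begin{theorem}\label{T:dense}
For $1\le p\le\infty$, the following are equivalent:
\begin{enumerate}
\item $p>2$.
\item The phase (norm) retrievable frames are $d_p$-dense in the set of all frames for $\HH$.
\item The phase (norm) retrievable families are $d_p$-dense in the set of all bounded sequences in $\HH$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $p\le2$, then $d_2\le d_p$, and Example \ref{Ex:Riesz} shows that (2) and (3) fail. Let $p>2$. Since $d_\infty\le d_3$, we may assume $p<\infty$. There are sequences of arbitrarily small $\ell^p$ norm which are not in $\ell^2$, so (2) follows from Theorem \ref{T:vectors}.

To prove (3), let $\{f_i\}$ be bounded. There are a vector $f$ and an infinite set $J$ such that $u_i=f_i-f$ tends weakly to $0$ along $J$. Passing to a subsequence, we may assume $\sum_{i\ne j}|\langle u_i,u_j\rangle|<\infty$ on $J$, so that $\{u_i\}_{i\in J}$ is Bessel. Split $J$ into infinite sets $J_0,J_1,\dots$. Choose $\epsilon_i\ge0$, of arbitrarily small $\ell^p$ norm, with $\sum_{i\in J_k}\epsilon_i^2=\infty$ for every $k$. By Theorem \ref{T:vectors} there is a frame $\{u_i'\}_{i\in J_0}$ doing phase retrieval with $\|u_i'-u_i\|\le\epsilon_i$. For $k\ge1$ and $i\in J_k$ let $u_i'=u_i+\epsilon_iz_k$, where $\{z_k\}$ is dense in the unit ball. Put $g_i=f+u_i'$ for $i\in J$ and $g_i=f_i$ otherwise.

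Suppose $|\langle x,g_i\rangle|=|\langle y,g_i\rangle|$ for all $i$, and let $X=x\otimes x-y\otimes y$. Then
\begin{equation}\label{E:shift}
\langle Xf,f\rangle+2\re\langle Xf,u_i'\rangle+\langle Xu_i',u_i'\rangle=0,\qquad i\in J .
\end{equation}
Letting $i\to\infty$ in $J_0$ gives $\langle Xf,f\rangle=0$. For fixed $k\ge1$ and $i\to\infty$ in $J_k$, equation \eqref{E:shift} becomes
\[
\epsilon_i\big(2\re\langle Xf,z_k\rangle+o(1)\big)=-2\re\langle Xf,u_i\rangle-\langle Xu_i,u_i\rangle .
\]
The right side is square summable on $J_k$ and $\epsilon_i$ is not. So $\re\langle Xf,z_k\rangle=0$ for every $k$, that is, $Xf=0$. Now \eqref{E:shift} gives $\langle Xu_i',u_i'\rangle=0$ for all $i\in J_0$, and hence $X=0$. So $\{g_i\}$ does phase retrieval.
\end{proof}

\begin{example}
Boundedness is needed in (3). If $f_i=2^ie_i$ and $d_\infty(F,G)<\infty$, then $\sum\|2^{-i}g_i-e_i\|^2<\infty$. By Proposition \ref{P:Bari}, $G$ fails phase retrieval.
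\end{example}

The phase retrievable frames have empty interior \cite{CCD}. Nevertheless, they are the typical perturbations of any frame.

\begin{theorem}\label{T:generic}
Let $F=\{f_i\}$ be a frame with upper bound $B$ and $\|f_i\|^2\le\beta$. Let $A>B+\beta$ and $2<p<\infty$. Let $\mathcal X$ be the complete metric space of all families $G$ with Bessel bound $A$ and $d_p(F,G)<\infty$, with the metric $d_p$. Then the $A$-tight frames which do phase retrieval form a dense $G_\delta$ subset of $\mathcal X$.
\end{theorem}

\begin{proof}
\emph{Step 1: The set is $G_\delta$.}
Let $z$ run over a countable dense subset of $\HH$ and let $k\in\NN$. A family $G\in\mathcal X$ is $A$-tight if and only if it satisfies all the open conditions $\sum_i|\langle z,g_i\rangle|^2>A\|z\|^2-1/k$. It fails phase retrieval if and only if, for some $z$ and $k$, there are $x,y$ in the unit ball with
\[
|\langle x,z\rangle|\ge|\langle y,z\rangle|+1/k,\qquad
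|\langle x,g_i\rangle|=|\langle y,g_i\rangle|\quad\mbox{for all }i .
\]
For fixed $z$ and $k$ this is a closed condition on $G$, because the unit ball is weakly sequentially compact.

\emph{Step 2: Making room.}
Let $G\in\mathcal X$ and $\epsilon>0$. Replacing $g_i$ by $(1-t)g_i+tf_i$ with $t>0$ small, we may assume that $G$ has a Bessel bound $A'<A$. Since $F$ is a frame, $\sum\|f_i\|^2=\infty$. So Theorem \ref{T:MSS} gives a set $J$, on which $f_i\ne0$, with $\sum_{i\in J}\|f_i\|^2=\infty$ and $B+\|S_J\|<A$. Increasing $A'$, we may assume $B+\|S_J\|\le A'<A$. The operators
\[
Y_N=\sum_{i\le N}g_i\otimes g_i,\qquad
Z_N=\sum_{i>N}f_i\otimes f_i+\sum_{i\in J,\ i>N}f_i\otimes f_i
\]
then have norm at most $A'$. Fix $A''\in(A',A)$ and $m\in\NN$ with $A''+2A'/m<A$. Choose $N_1$ with $\sum_{i>N_1}\|f_i-g_i\|^p<\epsilon^p$. By Lemma \ref{L:split}, there are $N_1<N_2<\dots<N_m$ with $\|Y_{N_k}+Z_{N_{k+1}}\|\le A''$ for $k<m$.

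Let $G^{(k)}$ agree with $G$ up to the index $N_k$ and with $F$ afterwards. Let $H=\{h_i\}$ be the average of $G^{(1)},\dots,G^{(m)}$, and let $J'=J\cap(N_m,\infty)$. Then $d_p(G,H)<\epsilon$, and $h_i=f_i$ on $J'$. Since $a\mapsto|\langle x,a\rangle|^2$ is convex,
\[
\sum_ih_i\otimes h_i+S_{J'}\le\frac1m\sum_{k=1}^m(Y_{N_k}+Z_{N_k})\le\Big(A''+\frac{2A'}m\Big)I .
\]
Hence $T=AI-\sum_{i\notin J'}h_i\otimes h_i$ is invertible and $T\ge2S_{J'}$.

\emph{Step 3: Density.}
Choose $0<t_k\le1$ with $2\sum_kt_k^{p-2}<\epsilon^p$. For every $t>0$ we have $\sum_{i\in J'}\min(t,\|f_i\|)^2=\infty$. So we can cut $J'$ into successive finite blocks such that, with $\rho_i=\min(t_k,\|f_i\|)$ on the $k$-th block, the sum of $\rho_i^2$ over each block lies in $[1,2]$. Then $\sum\rho_i^2=\infty$ and $\sum\rho_i^p<\epsilon^p$. Apply Theorem \ref{T:fusion} to $\{f_i\}_{i\in J'}$ and $T$, with $\rho_i/\|f_i\|$ in place of $\epsilon_i$, and keep $h_i$ for $i\notin J'$. The result is an $A$-tight frame which does phase retrieval and lies within $2\epsilon$ of $G$.
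\end{proof}

\section{Orthonormal bases and the optimal frame bound}\label{s:bound}

For an orthonormal basis, Theorem \ref{T:vectors} applies to every $A\ge2$. We now show that nothing smaller will do, even if we give up tightness and unit norms and use the weakest of our distances.

\begin{theorem}\label{T:lower}
For every $0<A<2$ there is an $\epsilon>0$ such that every family $\{g_i\}_{i=1}^\infty$ with Bessel bound $A$ and $\sup_i\|g_i-e_i\|\le\epsilon$ fails phase retrieval.
\end{theorem}

\begin{proof}
Put $\tau=(1/\sqrt2+\sqrt\epsilon)^2+2\epsilon$. Since $A<2$, we can choose $\epsilon$ so that
\[
\tau<1\quad\mbox{and}\quad\sigma:=1-\sqrt\epsilon-\sqrt{A\tau}>0 .
\]
Define $V$ by $Ve_i=g_i$, so $\|V\|\le\sqrt A$, and let $E=V-I$. Let $P$ be the spectral projection of $E^*E$ for the interval $(\epsilon,\infty)$. Then $\|E(I-P)\|\le\sqrt\epsilon$. Also $\epsilon P\le E^*E$, and so
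\[
\|Pe_i\|^2\le\frac{\|Ee_i\|^2}{\epsilon}\le\epsilon .
\]
Apply Theorem \ref{T:MSS} with $r=2$ to $\{Pe_i\}$, which has Bessel bound $1$. Let $K_1,K_2$ be the partition, and put $L_k=K_k\cup\{1,2\}$. Then $\{Pe_i\}_{i\in L_k}$ has Bessel bound $\tau$ for $k=1,2$.

We claim that $\{g_i\}_{i\in L_k}$ is a Riesz sequence. Let $c$ be a unit vector supported on $L_k$, so $\|Pc\|^2\le\tau$. Put $c'=(I-P)c$ and $t=\|c'\|^2\ge1-\tau$. Since $\langle c',c\rangle=t$, we have $\|c'-tc\|^2=t(1-t)$. Therefore
\[
(1-\sqrt\epsilon)\sqrt t\le\|Vc'\|\le t\|Vc\|+\sqrt{At(1-t)} .
\]
Dividing by $\sqrt t$ gives $\|Vc\|\ge\sqrt t\,\|Vc\|\ge\sigma$, which proves the claim.

Now let $J=(K_1\cup\{1\})\setminus\{2\}$. Then $J=L_1\setminus\{2\}$ and $J^c=L_2\setminus\{1\}$. By the claim there are vectors $x$ and $y$ with
\[
x\perp\{g_i\}_{i\in J},\quad\langle x,g_2\rangle=1,\qquad
y\perp\{g_i\}_{i\in J^c},\quad\langle y,g_1\rangle=1 .
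\]
They are linearly independent, since $1\in J$ and $2\in J^c$. Also $|\langle x+y,g_i\rangle|=|\langle x-y,g_i\rangle|$ for all $i$. So $\{g_i\}$ fails phase retrieval.
\end{proof}

Combining this with Proposition \ref{P:tight}, Theorem \ref{T:vectors} and Proposition \ref{P:Bari} settles the case of an orthonormal basis completely.

\begin{corollary}
Let $1\le p\le\infty$ and $A\ge1$. An orthonormal basis is a $d_p$-limit of phase retrievable frames with upper bound $A$ if and only if $p>2$ and $A\ge2$. In that case the frames can be chosen unit norm and $A$-tight. For $p>2$ and $1<A<2$, it is a $d_p$-limit of unit norm $A$-tight frames; these do norm retrieval, but all that are close enough to the basis fail phase retrieval.
\end{corollary}

\begin{example}
Let $\epsilon>0$. There is a unit norm $2$-tight frame $\{g_i\}$ for real or complex $\ell^2$ which does phase retrieval and satisfies
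\[
\|g_i-e_i\|\le\frac{\epsilon}{\sqrt{i\log(i+1)}}\qquad\mbox{for all }i .
\]
No family satisfying $\|g_i-e_i\|\le C/(\sqrt i\,\log(i+1))$ does phase retrieval, however large $C$ is.
\end{example}

\begin{remark}
Theorem \ref{T:lower} shows that in the bound $A\ge B+1$ for unit norm frames, the number $1$ cannot be replaced by a smaller constant. The example has $B=1$. We do not know the least admissible $A$ for a fixed $B>1$.
\end{remark}

\end{document}
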